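\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks
\begin{document}

\title{The Price of Estimation-Only Thresholds\\ for Age of Incorrect Information Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For push-based remote estimation of a Markov source, a tractable way to control the age of incorrect information (AoII) is to transmit when the AoII reaches a threshold that depends only on the monitor's estimate. We determine how much the best such policy can lose against the best causal policy, when the cost is a weighted sum of an AoII penalty and channel usage. The monitor keeps the last received value, the delay is of discrete phase type, and stale packets are preempted. For the penalty $x^p$, with $p>0$ and a source--channel regularity parameter fixed, the worst-case cost ratio over sources with at most $N$ states is $\Theta(N^p)$. More precisely, over sources whose transitions lie in any given graph, it is $\Theta((1+\nu)^p)$, where $\nu$ is the largest number of disjoint edges that hang from one connected set of vertices. In particular, the ratio is bounded for birth--death sources of any size. The upper bound extends to doubling penalties that are comparable across estimates, and it is achieved by a randomized policy that does not know the source statistics. We also show that if only $k$ distinct threshold values are allowed, the ratio is already unbounded on $3k+3$ states.
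\end{abstract}

\section{Introduction}
Age of incorrect information (AoII) charges a remote estimation system for the length of its current error period \cite{maatouk}. An error period can end because an update arrives, or because the source returns to the value held at the monitor. Consequently, an estimate is valuable if the source returns to it often, even when the source spends almost no time there. A transmitter that watches the source can wait for such a state and send it. A transmitter that watches only the AoII may keep missing it.

For continuous-time Markov sources with exponential delays, the optimum policy uses one AoII threshold for each pair of source state and estimate \cite{tit}. Since these $N(N-1)$ thresholds are expensive to compute, \cite{tit} also proposes $N$ thresholds indexed by the estimate alone, which we call \emph{estimation-only thresholds}. Cosandal, Ulukus and Akar develop this class for discrete-time Markov chain (DTMC) sources in \cite{functions}. In \cite{source,dual}, they optimize it under discrete phase-type (DPH) delays through a semi-Markov decision process (SMDP) with $N$ states. Thresholds that also use the source state are studied for hybrid ARQ in \cite{harq}, and for a related metric in \cite{luo}.

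The quality of the simplified policies is understood only in special cases. In the model of \cite{tit}, estimation-only thresholds are optimum for binary sources, and a single threshold is optimum for symmetric sources. For general sources, estimation-only thresholds are reported to perform close to the optimum in most cases \cite{dual}, and to improve on a single threshold in numerical examples \cite{source}. We are not aware of an earlier bound on either gap for general sources.

This paper settles the worst-case behavior of both gaps in the model of \cite{source}. Below, the penalty is $x^p$, and constants may depend on $p$ and on a parameter $\theta$ that limits the variability of the delay and the speed of the source relative to the channel. The contributions are as follows. i) The best estimation-only thresholds are within a factor $O((1+\nu)^p)$ of the optimum over all causal policies, where $\nu<N/2$ is a parameter of the transition graph. Neither reversibility nor a mixing condition is needed, and the bound extends to other doubling penalties. ii) For every graph and every DPH channel, some reversible source on that graph attains this order. iii) No finite guarantee holds with $k$ distinct threshold values on $3k+3$ states. Hence a number of threshold values linear in $N$ is both necessary and sufficient for a guarantee in terms of $N$, $p$ and $\theta$.

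The upper bound is proved for a randomized policy that waits until its accumulated penalty pays for a transmission, and the SMDP then converts this policy into deterministic thresholds. The waiting principle is the rent-or-buy rule of online algorithms \cite{karlin}, which appears in page migration \cite{westbrook} and, for age of information, in \cite{tseng}. The embedding at synchronization times is from \cite{tit,source}. The new ingredient is an analysis of source excursions. It shows that a state sampled at a random time, or the state following it, is likely to recur at least about $1/(1+\nu)$ times as often as the benchmark's estimate, on the time scale that determines the benchmark's cost.

\subsection*{Notation}
We write $\E[Y;\mathcal{E}]$ for the expectation of $Y$ times the indicator of $\mathcal{E}$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$ depending only on $p$ and $\theta$. Time intervals are sets of integer slots.

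\section{Transition Graphs and Pendant Pairs}
The \emph{transition graph} of a DTMC with transition probabilities $q_{ij}$ is the undirected graph that joins $i\ne j$ when $q_{ij}+q_{ji}>0$. A source \emph{fits in} a graph $\Gamma$ if its transition graph is a subgraph of $\Gamma$, not necessarily spanning.

\begin{definition}[Pendant Number]
The pendant number $\nu(\Gamma)$ is the largest $r$ for which $\Gamma$ has a nonempty connected vertex set $\mathcal{C}$ and $r$ vertex-disjoint edges outside $\mathcal{C}$, each with an endpoint adjacent to $\mathcal{C}$.
\end{definition}

Passing to a subgraph does not increase $\nu$. Paths and cycles have $\nu\le2$, a tree has $\nu$ at most its number of leaves, and the complete graph on $N$ vertices has $\nu=\lfloor (N-1)/2\rfloor$.

\begin{lemma}\label{lem:graph}
Label each vertex of $\Gamma$ good or bad, and let $j$ be good. There is a set $\mathcal{Z}$ of at most $2\nu(\Gamma)$ bad vertices that meets every walk which starts at $j$ and traverses an edge with two bad endpoints.
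\end{lemma}

\begin{IEEEproof}
Start with $\mathcal{C}=\{j\}$ and $\mathcal{Z}=\emptyset$. While some $u\notin\mathcal{C}\cup\mathcal{Z}$ is adjacent to $\mathcal{C}$, do the following. If $u$ is bad and has a bad neighbor $v\notin\mathcal{C}\cup\mathcal{Z}$, add $u$ and $v$ to $\mathcal{Z}$. Otherwise, add $u$ to $\mathcal{C}$.

At termination, $|\mathcal{Z}|\le2\nu(\Gamma)$ by definition, and a walk from $j$ that avoids $\mathcal{Z}$ stays in $\mathcal{C}$. Two adjacent bad vertices cannot both lie in $\mathcal{C}$, since the one added first would have been put in $\mathcal{Z}$.
\end{IEEEproof}

\section{System Model}
The source $X_t$ is an irreducible DTMC with $N\ge2$ states. The estimate $\hat X_t$ is the last delivered value, with $\hat X_0=X_0$. Slot $t$ is \emph{in sync} if $X_t=\hat X_t$, and the AoII is
\begin{align}
\Delta_t=t-\max\{s\le t: X_s=\hat X_s\}.
\end{align}

In a mismatched slot $t$ with an idle channel, the transmitter may start a packet carrying $X_t$. Packets have i.i.d.\ DPH delays $D\ge1$ with mean $d$, independent of the source. The packet is delivered in slot $t+D$ if $X_t=\dots=X_{t+D}$, and otherwise it is preempted at the first change of the source. We set $\delta_t=1$ if a packet occupies slot $t$, and $\delta_t=0$ otherwise. A delivered packet occupies $D$ slots.

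A \emph{causal policy} observes the source and the deliveries, but not the channel phase. It may randomize, and it may abort packets. For a weight $\lambda>0$, its cost is
\begin{align}
J(\psi)=\limsup_{n\to\infty}\frac1n\,\E\sum_{t<n}\big(f_{\hat X_t}(\Delta_t)+\lambda\delta_t\big).
\end{align}
Let $J^*$ be the infimum of $J$ over causal policies.

A \emph{burst} from slot $t$ keeps the channel busy, restarting after each preemption, until the first in-sync slot. It is empty if $t$ is in sync. For a vector $\bm\tau$ of positive integers, the estimation-only policy starts a burst when $\Delta_t$ reaches $\tau_{\hat X_t}$. The quantity computed in \cite{source} is
\begin{align}
J_{\mathrm E}=\inf_{\bm\tau}J(\bm\tau).
\end{align}

We use two assumptions.

\emph{(A1)} There are $p>0$, $\kappa\ge1$ and a nondecreasing function $f$, with $f(0)=0$ and with $f(x)/x^p$ positive and nonincreasing for $x>0$, such that $f(a)\le f_j(a)\le\kappa f(a)$ for all $j$ and all integers $a\ge0$.

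\emph{(A2)} For some $\theta\ge2$, all states $i$ and all $x>0$,
\begin{align}
q_{ii}^{\,d}\ge\frac1\theta,\quad \E D^{p+1}\le(\theta d)^{p+1},\quad \Prb(D\le x)\le\frac{\theta x}{d}. \label{eq:reg}
\end{align}

Assumption (A1) covers mismatch penalties that are polynomials of a common degree with nonnegative coefficients. Every source with a positive diagonal and every DPH delay satisfy (A2) for some $\theta$. For deterministic or geometric delays, $\theta=p+2$ suffices whenever all mean holding times are at least $2d$. Holding times need no upper bound.

Define $F(x)=\int_0^xf$ and the \emph{dilation function}
\begin{align}
\varphi(k)=\sup_{x\ge1}\frac{f(kx)}{f(x)}\le k^p,\qquad k\ge1.
\end{align}
We use the following consequences of (A1) without further comment. For $k\ge1$ and integer $n$,
\begin{align}
xf(x)/(p+1)&\le F(x)\le xf(x),\\
kF(x)&\le F(kx)\le k^{p+1}F(x),\\
F(n)&\le \textstyle\sum_{a=1}^nf(a)\le F(n+1),\\
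f(x+y)&\le2^p\big(f(x)+f(y)\big).
\end{align}
Finally, let $A_n(\psi)=\E\sum_{t<n}f(\Delta_t)$ and $R_n(\psi)=\E\sum_{t<n}\delta_t$. Let $A(\psi)$ and $R(\psi)$ be the upper limits of $A_n(\psi)/n$ and $R_n(\psi)/n$.

\section{Main Results}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and let $\nu$ be the pendant number of the transition graph. Then, for every $\lambda>0$,
\begin{align}
J_{\mathrm E}\lesssim\kappa\,\varphi(1+\nu)\,J^*. \label{eq:main}
\end{align}
Moreover, the counter policy $\pi$ of Section~\ref{sec:smdp}, which depends only on $f$, $\lambda$ and $d$, satisfies for every causal policy $\psi$
\begin{align}
A(\pi)+\lambda R(\pi)\lesssim\varphi(1+\nu)A(\psi)+\lambda R(\psi). \label{eq:bi}
\end{align}
\end{theorem}

For example, the factor $\varphi(1+\nu)$ is $O(N)$ for linear AoII and $O(\log N)$ for $f(x)=\log(1+x)$. If $R(\psi)>0$, choosing $\lambda=\varphi(1+\nu)A(\psi)/R(\psi)$ in \eqref{eq:bi} gives $R(\pi)\lesssim R(\psi)$ and $A(\pi)\lesssim\varphi(1+\nu)A(\psi)$. Thus the channel usage needs to grow only by a constant factor.

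\begin{theorem}\label{thm:lower}
Let $f_j(x)=x^p$ for all $j$, with $p>0$. There is $c_p>0$, depending only on $p$, with the following property. For every graph $\Gamma$ with at least one edge and every DPH delay, there are a weight $\lambda$ and a reversible source that fits in $\Gamma$, with all $q_{ii}^{\,d}\ge1/2$, such that
\begin{align}
J_{\mathrm E}\ge c_p\,(1+\nu(\Gamma))^p\,J^*.
\end{align}
\end{theorem}

The two theorems together give the characterization.

\begin{corollary}
Let $f_j(x)=x^p$, and fix $\theta\ge2$ and a delay satisfying the last two conditions in \eqref{eq:reg}. Let $\Gamma$ be a graph with at least one edge. The supremum of $J_{\mathrm E}/J^*$, over $\lambda$ and over sources that fit in $\Gamma$ and satisfy (A2), is $\Theta((1+\nu(\Gamma))^p)$, with constants depending only on $p$ and $\theta$. It is $\Theta(N^p)$ over sources with at most $N$ states, and $\Theta(1)$ over birth--death sources.
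\end{corollary}

\begin{theorem}\label{thm:few}
Let $f_j(x)=x^p$ with $p>0$, and let $D\equiv1$. For every integer $k\ge1$ and every $M>0$, there are a weight $\lambda$ and a source with $3k+3$ states and all $q_{ii}\ge1/2$, such that $J(\bm\tau)\ge MJ^*$ for every $\bm\tau$ with at most $k$ distinct entries.
\end{theorem}

By Theorem~\ref{thm:upper}, this loss is also unbounded relative to $J_{\mathrm E}$. The case $k=1$ is the single-threshold benchmark of \cite{source}. All these statements concern worst cases, and we have not optimized the constants.

\section{SMDP Reduction and the Counter Policy}\label{sec:smdp}

\begin{lemma}\label{lem:burst}
Given any history, a burst from slot $t$ ends with the estimate $X_t$ with probability at least $1/\theta$. Its duration $\beta$ satisfies $\E\beta^{p+1}\lesssim d^{p+1}$.
\end{lemma}

\begin{IEEEproof}
Both claims are trivial for an empty burst. By Jensen's inequality, a packet started in state $i$ is delivered with probability $\E q_{ii}^D\ge1/\theta$. Hence the $k$th packet is needed with probability at most $(1-1/\theta)^{k-1}$, independently of its own delay. Minkowski's inequality gives
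\[
\|\beta\|_{p+1}\le\theta d\sum_{k\ge0}(1-1/\theta)^{k/(p+1)}\lesssim d.
\]
\end{IEEEproof}

Call a policy \emph{blind} if, in every in-sync slot, it selects a threshold from a fixed finite set of positive integers, and starts a burst when the ensuing mismatch, if any, reaches that threshold. The selection may use the entire past and independent randomness.

\begin{lemma}\label{lem:derand}
Every blind policy $\pi$ satisfies $J_{\mathrm E}\le J(\pi)$.
\end{lemma}

\begin{IEEEproof}
Add $1$ to the set of thresholds, and take the in-sync slots as decision epochs. This gives a finite SMDP. Let $r(j,\tau)$, $e(j,\tau)$ and $\rho(j,\tau,i)$ be the mean cost, mean duration and transition probabilities of a cycle. Since $\rho(j,1,i)>0$ whenever $q_{ji}>0$, the SMDP is communicating. For a finite communicating SMDP, there are a scalar $g$ and a vector $\bm h$ with
\begin{align}
h_j=\min_\tau\Big\{r(j,\tau)-g\,e(j,\tau)+\sum_i\rho(j,\tau,i)h_i\Big\} \label{eq:acoe}
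\end{align}
for all $j$ \cite[Chs.~8, 9, 11]{puterman}.

Sum \eqref{eq:acoe} over the cycles that begin before slot $n$. Under $\pi$, their expected cost is at least $g$ times their expected duration, up to a bounded error. Under the minimizers $\bm\tau$ of \eqref{eq:acoe}, equality holds up to a bounded error. Cycle costs and durations have uniformly bounded second moments, so the last cycle contributes $O(\sqrt n)$ in expectation. Therefore $J(\bm\tau)=g\le J(\pi)$.
\end{IEEEproof}

It thus suffices to construct one good blind policy. Let $w$ be the smallest integer with $w\ge d$ and $F(w)\ge\lambda d$. Either $w\le2d$, or $F(w-1)<\lambda d$ and $w\le2(w-1)$. In both cases,
\begin{align}
\lambda d\le F(w)\lesssim\lambda d+F(d). \label{eq:w}
\end{align}

\begin{definition}[Counter Policy]
The policy $\pi$ works in rounds. Round $k$ begins in an in-sync slot $B_k$, with $B_1=0$.
\begin{enumerate}
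\item Stay idle until the first slot $T_k$ with $\sum_{t=B_k}^{T_k}f(\Delta_t)\ge2F(2w)$.
\item Draw $U_k$ uniformly from $\{w+1,\dots,2w\}$. Stay idle until slot $T_k+U_k$, and run a burst from that slot.
\item With probability $1/2$, wait for the next change of the source, and run a second burst from the first mismatched slot.
\end{enumerate}
The in-sync slot at which the last burst ends is $B_{k+1}$.
\end{definition}

Since $2F(2w)\le F(4w)$, we have $\Delta_t\le4w$ on $[B_k,T_k]$. Every burst therefore starts at an AoII of at most $6w$. If the random choices are drawn in advance, then each in-sync slot determines the AoII at which the next burst would start. Hence $\pi$ is blind.

With the penalty $f$, the idle slots of a round cost $\lesssim F(w)$, and each burst costs at most $(p+1)F(6w+\beta)+\lambda\beta$. By Lemma~\ref{lem:burst}, $w\ge d$ and \eqref{eq:w},
\begin{align}
\E[\text{cost of round }k\mid\text{history at }B_k]\lesssim F(w). \label{eq:round}
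\end{align}
It remains to bound the number of rounds.

\section{Calculation of the Number of Rounds}
In this section, we prove Theorem~\ref{thm:upper}. Abbreviate $\varphi=\varphi(1+\nu)$. Run $\pi$ and an arbitrary causal policy $\psi$ on the same source path, with independent channels and randomization. Histories and stopping times refer to this joint system. Write $A_n=A_n(\psi)$ and $R_n=R_n(\psi)$, and let $V_n$ be the expected number of deliveries of $\psi$ before slot $n$.

\paragraph{The cost of a delivery}
We first show that $\psi$ pays for each delivery about as much as $\pi$ pays for a round.

\begin{lemma}\label{lem:delivery}
For all $n$, we have $F(w)V_n\lesssim A_{n+w}+\lambda R_n$.
\end{lemma}

\begin{IEEEproof}
Fix a time window and a packet started in it. Condition on the whole source path, the randomization of $\psi$ and the earlier delays. Let $k$ be the number of slots of the window that the packet would occupy if it were never delivered. Then $k$ is independent of the packet's delay $D$. The packet occupies $\min(D,k)$ slots of the window, and it is delivered by the end of the window only if $D\le k$.

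Put $x=\min(k,d/(2\theta))$. By \eqref{eq:reg}, $\E\min(D,k)\ge x/2$ and $\Prb(D\le k)\le2\theta x/d$. Thus, even given the source path, the expected number of deliveries is at most $4\theta/d$ times the expected number of busy slots. In particular, $dV_n\lesssim R_n$.

Now let a mismatch period begin in slot $t$, and put $m=\lfloor d/(8\theta)\rfloor$. With probability at least $1/\theta$, the source is constant on $[t,t+m]$. Given this, a delivery by slot $t+m$ has probability at most $4\theta m/d\le1/2$. The period therefore incurs an expected penalty of at least $F(m+1)/(2\theta)\gtrsim F(d)$ within $[t,t+m]$. Each delivery ends a different period, so $F(d)V_n\lesssim A_{n+w}$. The lemma follows from \eqref{eq:w}.
\end{IEEEproof}

\paragraph{Good substitutes for an estimate}
Fix a state $j$ and let $X_0=j$. The visits to $j$ cut the source path into i.i.d.\ \emph{excursions}, each consisting of one slot at $j$ and the following slots away from $j$. For an excursion of length $\ell\ge1$, put $L=\min(\ell,w+1)$, and call its first $L$ slots its \emph{head}. Define $\mu=\E L$ and
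\begin{align}
b_j=\E\big[L\min\{\varphi f(L),f(w+1)\};\,L\ge2\big]. \label{eq:b}
\end{align}

Let $z_i$ be the probability that the head visits $i$. Let $\ell_0$ be the largest integer with $\E[L;L\ge\ell_0]>\mu/16$. The set of \emph{good} states is $\mathcal{G}_j=\{j\}$ if $\ell_0=1$, and otherwise
\begin{align}
\mathcal{G}_j=\{j\}\cup\Big\{i: z_i\ge\frac{\mu}{32(1+\nu)\ell_0}\Big\}. \label{eq:good}
\end{align}
A slot $t$ is \emph{exposed} if neither $X_t$ nor the next different state of the source is good. The next lemma says that exposed slots are rare, and that good states are cheap to hold.

\begin{lemma}\label{lem:good}
(i) The number $Y$ of exposed slots in an excursion satisfies $\E[Y;\ell\le w]\le\mu/8$.

(ii) Let $i\in\mathcal{G}_j$. Let $a(t)$ be the time since the last visit to $i$, with $a(t)=t$ before the first visit. Let $\sigma$ be a bounded stopping time such that every $t<\sigma$ lies in a head and has $a(t)\le4w$. Then
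\begin{align}
\E\sum_{t<\sigma}f(a(t))\lesssim b_j\,\E\,\#\{t<\sigma:X_t=j\}. \label{eq:hold}
\end{align}
\end{lemma}

\begin{IEEEproof}
(i) Excursions with $L>\ell_0$ contribute at most $\mu/16$. If $\ell_0=1$, the other excursions have no exposed slot. Suppose that $\ell_0\ge2$. An excursion with an exposed slot traverses an edge with two bad endpoints, so it visits the set $\mathcal{Z}$ of Lemma~\ref{lem:graph}. If $\ell\le w$, this visit is in the head. Hence the excursions with $L\le\ell_0$ contribute at most $\ell_0\sum_{i\in\mathcal{Z}}z_i\le\mu/16$.

(ii) Let $Z$ be the sum and $M$ the count in \eqref{eq:hold}. The event $\{k\le M\}$ is determined at the start of excursion $k$, so Wald's identity applies to sums over $k\le M$. If $i=j$, excursion $k$ contributes nothing when $L_k=1$, and at most $L_kf(L_k)$ otherwise. This gives $\E Z\le b_j\E M$.

Let $i\ne j$. Then $\ell_0\ge2$, so
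\begin{align}
b_j\ge\frac{\mu}{16}\min\{\varphi f(\ell_0),f(w+1)\}.
\end{align}
If the minimum is $f(w+1)$, the claim follows from $Z\le f(4w)\sum_{k\le M}L_k$. We may therefore assume that $\mu\varphi f(\ell_0)\le16b_j$. In that case, $\E[Lf(L)]\le b_j+f(1)\le17b_j$.

Let $\alpha_k$ be the value of $a$ in the first slot of excursion $k$. This excursion contributes at most $L_kf(\alpha_k+L_k)$, whence
\begin{align}
\E Z\le2^p\,\E\sum_{k\le M}\big(\mu f(\alpha_k)+17b_j\big). \label{eq:Zup}
\end{align}
On the other hand, the $\alpha_k$ slots that end with the first slot of excursion $k$ contribute at least $F(\alpha_k)$ to $Z$. For those $k\le M$ whose heads visit $i$, these runs of slots are disjoint. Thus
\begin{align}
z_i\,\E\sum_{k\le M}F(\alpha_k)\le\E Z. \label{eq:Zlow}
\end{align}

Put $x_0=2^{p+1}(p+1)\mu/z_i$. Treating $x\le x_0$ and $x>x_0$ separately gives
\[
2^p\mu f(x)\le2^p\mu f(x_0)+z_iF(x)/2.
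\]
By \eqref{eq:good}, $x_0\lesssim(1+\nu)\ell_0$, so $\mu f(x_0)\lesssim\mu\varphi f(\ell_0)\lesssim b_j$. Substituting in \eqref{eq:Zup} and using \eqref{eq:Zlow}, we obtain $\E Z\le\E Z/2+Cb_j\E M$, where $C$ depends only on $p$. Since $Z$ is bounded, this proves \eqref{eq:hold}.
\end{IEEEproof}

\paragraph{The probability of finding a good state}
Call a slot \emph{marked} if $\psi$ has a delivery in it, or if the AoII of $\psi$ is at least $w$. Round $k$ is \emph{disturbed} if $[T_k,T_{k+3}]$ contains a marked slot. Since $T_{k+1}>T_k+w$, this interval contains $[T_k,T_k+3w]$. Let $j_k$ be the estimate of $\psi$ in slot $T_k$. Round $k$ is \emph{successful} if $\pi$ ends it with an estimate in $\mathcal{G}_{j_k}$.

\begin{lemma}\label{lem:land}
Given the history at $T_k$, before $U_k$ is drawn,
\begin{align}
\Prb(\text{disturbed})+2\theta^2\,\Prb(\text{successful})\ge1/2.
\end{align}
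\end{lemma}

\begin{IEEEproof}
Drop the index $k$. Let $S$ be the first visit to $j$ at or after $T$. The heads of the excursions that start in $[S,S+2w]$ have total length at most $4w$. By Wald's identity, the mean number of these excursions is at most $4w/\mu$. By Lemma~\ref{lem:good}(i), those of length at most $w$ contain at most $w/2$ exposed slots in expectation.

Let $\mathcal{E}$ be the event that $[T,T+3w]$ has no marked slot. On $\mathcal{E}$, we have $S\le T+w$, and every slot of $(T+w,T+2w]$ lies in an excursion of length at most $w$ that starts in $[S,S+2w]$. The variable $U$ is independent of the source and of $\psi$. Hence the slot $t=T+U$ satisfies $\Prb(\mathcal{E},\,t\text{ exposed})\le1/2$, and so
\begin{align}
\Prb(t\text{ not exposed})\ge1/2-\Prb(\text{disturbed}).
\end{align}

Condition further on the history just before the burst from $t$. If $X_t$ is good, the round succeeds when this burst ends with the estimate $X_t$ and the second burst is skipped. This has probability at least $1/(2\theta)$. If $X_t$ is bad, let $y$ be the probability that the source jumps from $X_t$ to a good state. The round succeeds when the first burst ends with the estimate $X_t$, the second burst is run, the next state is good, and the second burst delivers it. This has probability at least $y/(2\theta^2)$. In both cases, the success probability is at least $1/(2\theta^2)$ times the conditional probability that $t$ is not exposed.
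\end{IEEEproof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
Fix $n$, and let $K$ be the number of rounds with $T_k<n$. Among the rounds with $T_{k+3}<n$, let $K_1$ count the disturbed ones, and let $K_2$ count those that are successful and not disturbed. Summing Lemma~\ref{lem:land} over the rounds with $T_k<n$ gives
\begin{align}
\E K\lesssim1+\E K_1+\E K_2. \label{eq:K}
\end{align}

A delivery of $\psi$ disturbs at most four rounds. A mismatch period of $\psi$ with $m\ge w$ slots before $n$ disturbs at most $5+m/w\le6m/w$ of the counted rounds, and its penalty is at least $F(m)\ge(m/w)F(w)$. Therefore
\begin{align}
F(w)\,\E K_1\le4F(w)V_n+6A_n. \label{eq:K1}
\end{align}

To bound $K_2$, fix $k$ and write $j=j_k$, $B=B_{k+1}$ and $i=X_B$. Let $S$ be the first visit to $j$ at or after $B$. Let $\sigma$ be the minimum of $n$, $T_{k+1}+1$, and the first marked slot after $S$. Define $a(t)$ as in Lemma~\ref{lem:good}, with time origin $S$. If round $k$ is successful and $\psi$ holds $j$ in slot $S$, put
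\[
Z_k=\sum_{S\le t<\sigma}f(a(t)).
\]
Otherwise, put $Z_k=0$. The choice between these cases is determined at $S$.

In the first case, throughout $[S,\sigma)$, the policy $\psi$ holds $j$ with AoII below $w$, and $a(t)$ is at most the AoII of $\pi$, hence at most $4w$. So Lemma~\ref{lem:good}(ii) applies, and the visits to $j$ that it counts are in-sync slots of $\psi$. The intervals $[S,\sigma)$ of different rounds are disjoint. Writing $\mathcal{I}_n$ for the set of in-sync slots of $\psi$ before $n$, we get
\begin{align}
\E\sum_kZ_k\lesssim\E\sum_{t\in\mathcal{I}_n}b_{X_t}. \label{eq:sumZ}
\end{align}

Suppose that round $k$ is counted by $K_2$. Then $S<B+w$ and $\sigma=T_{k+1}+1$. The first $2w$ slots of round $k+1$ add at most $F(2w)$ to the counter, so the slots of $[B+2w,T_{k+1}]$ add at least $F(2w)$. In these slots, the AoII of $\pi$ is at most $2a(t)$. Indeed, it equals $a(t)$ if $i$ has been visited since $S$, and otherwise it is at most $t-B\le2(t-S)$. Consequently,
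\begin{align}
\sum_kZ_k\ge2^{-p}F(2w)K_2. \label{eq:K2}
\end{align}

Next, we bound the right side of \eqref{eq:sumZ}. For $t\in\mathcal{I}_n$, the number $b_{X_t}$ is the conditional mean of the variable in \eqref{eq:b}, evaluated on the excursion that starts at $t$. If $L\ge2$, a mismatch period of $\psi$ begins in slot $t+1$. If a delivery ends this period by slot $t+w$, we bound the variable by $(w+1)f(w+1)\lesssim F(w)$. Otherwise, the period contains $[t+1,t+L-1]$, where it incurs a penalty of at least $F(L-1)\gtrsim Lf(L)$, and we bound the variable by $\varphi Lf(L)$. Different slots $t$ give different periods, so
\begin{align}
\E\sum_{t\in\mathcal{I}_n}b_{X_t}\lesssim\varphi A_{n+w}+F(w)V_{n+w}. \label{eq:sumb}
\end{align}

At most $K+1$ rounds begin before $n$. Combining \eqref{eq:round}, \eqref{eq:K}--\eqref{eq:sumb} and Lemma~\ref{lem:delivery} yields
\begin{align}
A_n(\pi)+\lambda R_n(\pi)\lesssim F(w)+\varphi A_{n+2w}+\lambda R_{n+2w}.
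\end{align}
Dividing by $n$ proves \eqref{eq:bi}. By (A1), the same inequality gives $J(\pi)\lesssim\kappa\varphi J(\psi)$, and Lemma~\ref{lem:derand} gives \eqref{eq:main}. \hfill$\blacksquare$

\section{Worst-Case Sources}
In this section, $f_j(x)=x^p$. Both constructions have an integer parameter $m\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on everything except $m$ and $\bm\tau$. The \emph{rate} of an event is the upper limit of its expected number of occurrences per slot.

\subsection{A Hidden Hub: Proof of Theorem~\ref{thm:lower}}
Since $J_{\mathrm E}\ge J^*$, we may assume that $K=\nu(\Gamma)-1\ge400$. Take a connected set $\mathcal{C}$, called the \emph{core}, and disjoint pairs $\{u_k,v_k\}$, $0\le k\le K$, as in the definition of $\nu$, with $u_k$ adjacent to $c_k\in\mathcal{C}$. Pair $0$ is the \emph{trap}. The source will visit the core often but briefly, and the trap will occasionally force the monitor to give up a core estimate.

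\paragraph{The source}
Each edge inside $\mathcal{C}$ has probability $1/(4d|\mathcal{C}|)$ in both directions. The other off-diagonal probabilities are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $c_k\to u_k$ & $u_k\to c_k$ & $u_k\leftrightarrow v_k$\\ \hline
$1\le k\le K$ & $\varepsilon$ & $1/m$ & $\alpha$\\ \hline
$k=0$ & $\varepsilon/m$ & $1/m^2$ & $\alpha$\\ \hline
\end{tabular}
\end{center}

Fix $0<\varepsilon\le1/(4d(K+1))$ so small that, for all $m$, the source reaches any core state from any other before leaving the core with probability at least $1/2$. There are then $C_0$ and $\rho\in(0,1)$, independent of $m$, such that the source remains in the core for $s$ more steps with probability at most $C_0\rho^s$. Fix $0<\alpha\le1/(4d)$ with $1-2\alpha>\rho$. Let $m\ge1/\alpha$ be a multiple of $32$, and set $\lambda=m^{p+2}/d$.

Every state is left with probability at most $1/(2d)$, so $q_{ii}^{\,d}\ge1/2$. The source is reversible, with weight $1$ on core states and $\varepsilon m$ on all other states. Thus the trap has stationary probability at most $1/(K+1)$. The mean time to leave a pair $k\ge1$ is at most $2m+1/\alpha\le3m$.

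Let $G(x,y)$ be the mean number of slots spent at $y$ before leaving the core, starting from $x$. By symmetry and the choice of $\varepsilon$, we have $G(x,y)=G(y,x)\in[G(x,x)/2,\,G(x,x)]$. The core is left into pair $k\ge1$ with probability $\varepsilon G(x,c_k)$, and into the trap with probability $\varepsilon G(x,c_0)/m$. These probabilities sum to one. Hence each is at most $2/K$, and that of the trap is at least $1/(2m(K+1))$.

\paragraph{A cheap causal policy}
Fix $c\in\mathcal{C}$, and transmit exactly when $X_t\in\{c,u_0\}$ and $X_t\ne\hat X_t$. From any state, the source makes on average at most two sojourns in pairs $k\ge1$ before its next jump into $\{c,u_0\}$. The mean time to this jump is therefore at most $6m+O(1)$. At the jump, either the system is in sync, or a packet starts and is delivered with probability at least $1/2$.

For large $m$, the mean time to the next in-sync slot is thus at most $16m$, given any history. Repeated use of Markov's inequality gives $\Prb(\Delta_t\ge32ms)\le2^{-s}$ for integers $s\ge1$. Deliveries alternate between $c$ and $u_0$, so their rate is at most $2/m^2$, and the transmission cost is at most $4\lambda d/m^2=4m^p$. Hence
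\begin{align}
J^*\le C_pm^p, \label{eq:opt}
\end{align}
where $C_p$ depends only on $p$.

\paragraph{Thresholds rarely catch the core}
Fix $\bm\tau$. We may assume that $J(\bm\tau)\le(Km)^p$, since otherwise the required bound holds. Bursts, and hence deliveries, then have rate at most $J(\bm\tau)/\lambda=O(m^{-2})$.

Start in sync at $j\notin\mathcal{C}$ in slot $0$, and put $r=\tau_j$. Let $y_s$ and $z_s$ be the probabilities that $X_1,\dots,X_s\ne j$ and that $X_s$ is inside, respectively outside, the core. In particular, $z_0=1$. A state outside the core is kept with probability at least $1-2\alpha$ per step, and the source can jump from $j$ to its partner. So $z_r\ge\alpha(1-2\alpha)^{r-s}z_s$ for $0\le s<r$. Decomposing by the last slot outside the core,
\begin{align}
y_r\le\sum_{s<r}z_s\frac{C_0}{m}\rho^{r-s-1}=O(z_r/m),
\end{align}
uniformly in $r$, because $\rho<1-2\alpha$.

Thus, given that a burst starts, it starts in the core with probability $O(1/m)$. A burst that starts outside has mean duration $O(1)$, so it meets the core with probability $O(1/m)$. It follows that the estimate enters the core, and hence also leaves it, at rate $O(m^{-3})$.

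\paragraph{The estimate is rarely in the core}
From any state, the mean time to reach the trap is $O(m^2)$. Hence there is $H_0=O(m^2)$ such that, with probability at least $1/8$, the next $H_0$ slots include $m^2$ consecutive slots in the trap. If $\hat X_t\in\mathcal{C}$ and this happens, then within these $H_0$ slots either the estimate leaves the core, or a penalty of at least $F(m^2)$ accrues. Averaging over $t$, the rate of slots with $\hat X_t\in\mathcal{C}$ is at most
\begin{align}
8H_0\Big(O(m^{-3})+\frac{J(\bm\tau)}{F(m^2)}\Big)=O(m^{-1}+m^{-p}).
\end{align}
Therefore, for large $m$, in at least half of the slots in the long run, the estimate is outside the core and the source is outside the trap.

\paragraph{Estimates outside the core are expensive}
Consider such a slot $t$, with $\hat X_t$ in pair $k$, and put $H=Km/16$. If $X_t$ is in pair $k$, then $k\ge1$, and this sojourn lasts beyond $t+H/2$ with probability at most $6m/H\le1/4$. On average, at most $1+H/m$ core visits meet $[t,t+H]$. So the source enters pair $k$ in this window with probability at most $(2/K)(1+K/16)\le1/4$.

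With probability at least $1/2$, the source thus avoids pair $k$ throughout $(t+H/2,t+H]$. Then $(t,t+H]$ contains either a delivery or a penalty of at least $F(H/2)$. Averaging over $t$ gives
\begin{align}
\frac14\le H\cdot O(m^{-2})+\frac{H\,J(\bm\tau)}{F(H/2)}.
\end{align}
For large $m$, we obtain $J(\bm\tau)\ge(Km/32)^p/(16(p+1))$ for every $\bm\tau$. Together with \eqref{eq:opt} and $K\ge(1+\nu(\Gamma))/2$, this proves the theorem. \hfill$\blacksquare$

\subsection{Separated Time Scales: Proof of Theorem~\ref{thm:few}}

\paragraph{The source}
Take $r=k+1$ clusters $\{a_i,b_i,b_i'\}$, $1\le i\le r$, ordered cyclically, and put $s_i=m^{5i}$. The internal chain of cluster $i$ has the following off-diagonal probabilities.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
$b_i\leftrightarrow b_i'$ & $b_i\to a_i$ & $a_i\to b_i$\\ \hline
$1/s_i$ & $1/(s_im^2)$ & $1/(s_im^3)$\\ \hline
\end{tabular}
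\end{center}
It is reversible, with stationary law $(m,1,1)/(m+2)$ on $(a_i,b_i,b_i')$. Its diagonal entries exceed $1/2$, so its eigenvalues are nonnegative. Hence every return probability, after any number of steps, is at least the stationary probability.

In each slot in cluster $i$, the source jumps to $b_{i+1}$ with probability $1/H_i$, and otherwise follows the internal chain. Here
\begin{align}
H_i=\big\lceil\lambda m/(s_im^2)^p\big\rceil,
\end{align}
and $\lambda$ is a fixed power of $m$, large enough that $\lambda\ge(s_rm^2)^{p+1}$ and all $H_i\ge m^{5r+5}$. Note that $F(H_i)=\Omega(\lambda m)$. Successive tours through the $r$ clusters are i.i.d., so it suffices to compare expected costs per tour.

\paragraph{A cheap causal policy}
Transmit exactly when $X_t\in\{a_1,\dots,a_r\}$ and $X_t\ne\hat X_t$. This uses $O(1)$ transmissions per tour on average. Split each mismatch period at its first change of cluster. Up to a constant factor, its penalty is at most the sum of the $(p+1)$th powers of the lengths of the two parts.

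A nonempty first part begins with a jump $a_i\to b_i$. There are at most $H_i/(s_im^3)$ such jumps per tour on average, and each contributes $O((s_im^2)^{p+1})$, for a total of $O(\lambda)$. There are at most $r$ second parts per tour. Given any history, the mean time to the next in-sync slot is $O(s_rm^2)$, so each second part contributes $O((s_rm^2)^{p+1})=O(\lambda)$. The expected cost per tour is therefore $O(\lambda)$.

\paragraph{Some cluster has no suitable threshold}
Let $\bm\tau$ have at most $k$ distinct entries. The $r$ intervals $(s_i,s_im^4)$ are disjoint, so one of them contains no entry. Fix this $i$, and drop it from $a,b,b',s$ and $H$. Let $t_0$ be a slot in which the source enters cluster $i$. With probability $\Omega(1)$, the preceding visit to cluster $i-1$ lasts at least $H_{i-1}$ slots, and the present visit lasts more than $3H$ slots. We condition on these events, which does not affect the internal dynamics.

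If $\hat X_{t_0}$ is in cluster $i$, then it was wrong throughout the preceding visit, at a cost of $\Omega(\lambda m)$. Otherwise, the history at $t_0$ determines the first transmission slot $t_1\ge t_0$, as long as the source stays in the cluster. If $t_1>t_0+H$, the cost is again $\Omega(\lambda m)$. If not, then $X_{t_1}=b$ with probability at least $1/(m+2)$, and this value is delivered with probability at least $1/2$. After such a delivery, there are two cases.

Suppose that $\tau_b,\tau_{b'}\le s$. Divide the next $4sm^2$ slots into $m^2$ blocks of length $4s$. For each block, with probability $\Omega(1)$, the source stays in $\{b,b'\}$ until the end of the block, and holds each of $b$ and $b'$ for $s+1$ consecutive slots inside it. The estimate is then in $\{b,b'\}$, so the block contains a transmission. The expected cost is $\Omega(\lambda m^2)$.

Suppose instead that one of $\tau_b,\tau_{b'}$ is at least $sm^4$. With probability $\Omega(1)$, the system is in sync within $4s$ slots at a state $j\in\{b,b'\}$ with $\tau_j\ge sm^4$. Indeed, either $j=b$ works at once, or $\tau_b\le s$ and it suffices that the source jumps to $b'$ within $s$ slots and stays there for $s+1$ slots. The mean hitting time of $j$ within the cluster is $O(sm^3)$. Hence a transmission occurs in the next $H$ slots with probability at most $H2^{-\Omega(m)}=o(1)$.

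The mean hitting time of $a$ is $O(sm^2)$, and its return probabilities are at least $m/(m+2)$. So each slot in the second half of these $H$ slots has probability $\Omega(1)$ of ending a run of $sm^3$ slots at $a$, with the estimate still equal to $j$. The expected cost is $\Omega(H(sm^3)^p)=\Omega(\lambda m^{1+p})$.

After multiplying by the probability $\Omega(1/m)$ of delivering $b$, every case gives an expected cost per tour of $\Omega(\lambda m^{\min(1,p)})$. Thus $J(\bm\tau)/J^*=\Omega(m^{\min(1,p)})$, uniformly over all such $\bm\tau$, and the theorem follows by taking $m$ large. \hfill$\blacksquare$

\begin{thebibliography}{11}
\bibitem{maatouk} A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. Netw.}, vol.~28, no.~5, pp.~2215--2228, 2020.
\bibitem{tit} I. Cosandal, N. Akar, and S. Ulukus, ``Multi-threshold AoII-optimum sampling policies for continuous-time Markov chain information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~9, pp.~6968--6988, 2025.
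\bibitem{functions} I. Cosandal, S. Ulukus, and N. Akar, ``Minimizing functions of age of incorrect information for remote estimation,'' arXiv:2504.10451, 2025.
\bibitem{source} I. Cosandal, S. Ulukus, and N. Akar, ``Semi-Markov decision process framework for age of incorrect information minimization,'' arXiv:2512.04077, 2025.
\bibitem{dual} I. Cosandal, S. Ulukus, and N. Akar, ``Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies,'' arXiv:2606.32010, 2026.
\bibitem{harq} K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, ``Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ,'' arXiv:2603.28369, 2026.
\bibitem{luo} J. Luo and N. Pappas, ``On the cost of consecutive estimation error: Significance-aware non-linear aging,'' arXiv:2410.03637, 2024.
\bibitem{karlin} A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, ``Competitive snoopy caching,'' \emph{Algorithmica}, vol.~3, pp.~79--119, 1988.
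\bibitem{westbrook} J. Westbrook, ``Randomized algorithms for multiprocessor page migration,'' \emph{SIAM J. Comput.}, vol.~23, no.~5, pp.~951--965, 1994.
\bibitem{tseng} Y.-H. Tseng and Y.-P. Hsu, ``Online energy-efficient scheduling for timely information downloads in mobile networks,'' in \emph{IEEE ISIT}, 2019.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}

\end{document}
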